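# The Price of Precision in Label Privacy: A Sharp Threshold for Amplifying Randomized Response

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose $n$ users report their labels by $\varepsilon_0$-randomized response. A server fits a $d$-dimensional least squares or logistic model to the reports and publishes $b$ bits of each coefficient. We ask how private the published model is. For Gaussian features and $n\gtrsim d\log^2(n/\delta)$, we prove a sharp threshold at $b^*=nH(q)/d$, where $H(q)$ is the entropy of one label flip. Above the threshold, an observer who knows the other users' labels recovers every report, so the model is essentially no more private than randomized response. Below it, the model is centrally $(\varepsilon,\delta)$-label private with $\varepsilon=\tilde O(\varepsilon_0\sqrt{d/n})$ for all label vectors, and this factor is tight up to logarithms. Consequently, one locally private bit per user and a deterministic server attain the $\tilde O(d^2/(n^2\varepsilon^2))$ privacy penalty of the matrix mechanism.

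## 1 Introduction

Differential privacy (DP) [9] limits what a published model reveals about any one training record. When the features are already public, it suffices to protect the labels, which gives *label DP* [5, 12]. In the local model, users protect their own labels, typically by randomized response [20]. In the central model, a curator sees the true labels and randomizes what it publishes.

Zou, Dalirrooyfard, Liu and Upadhyay [21] measure the gap between these models for classification and regression. Their algorithms for the two models are close relatives. Without the ridge term, their local regression algorithm returns least squares plus $\mathcal N(0,\sigma^2(X^\top X)^{-1})$ noise. Their central matrix mechanism returns the same thing with $\sigma^2$ multiplied by the largest leverage score, about $d/n$. So with Gaussian label noise, the server recovers the whole price of locality by keeping the noisy labels to itself.

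Their central classifier also hides the noisy labels. It applies randomized response to a subsample and runs an ordinary learner, which in their experiments is logistic regression on Gaussian features. Subsampling does not in general amplify label privacy (Remark 11), but fitting the model might. The obstacle is that randomized response is discrete. The fitted coefficients encode a subset sum of the feature vectors, and an exact subset sum identifies the subset. This raises the following question.

*How many digits of a model can be published before it gives away the randomized labels?*

We determine this number to first order, together with the privacy on either side of it.

### 1.1 Notations and Problem Definition

The public features $x_1,\dots,x_n\in\mathbb R^d$ are the rows of $X$, and the private labels form $y\in\{\pm1\}^n$. We write $P\approx_{\varepsilon,\delta}Q$ if $P(E)\le e^\varepsilon Q(E)+\delta$ and $Q(E)\le e^\varepsilon P(E)+\delta$ for all events $E$. For a given $X$, a mechanism is *$(\varepsilon,\delta)$-label DP* if its output laws are related in this way whenever one label changes.

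Put $q=1/(1+e^{\varepsilon_0})$ and $\beta=1-2q$. User $j$ reports $\tilde y_j=y_j\xi_j$, where the $\xi_j$ are independent signs with $\Pr[\xi_j=-1]=q$. With $H$ the binary entropy in bits, define
$$T_y=\sum_{j=1}^n\tilde y_jx_j,\qquad b^*=\frac{nH(q)}{d}.$$

**Definition 1 (Regular learner).** A regular learner is a map $F:\mathbb R^d\to\mathbb R^d$, which may depend on $X$, such that for all $z,z'$,
$$\|F(z)-F(z')\|\le n^4\|z-z'\|,\qquad \langle F(z)-F(z'),z-z'\rangle\ge n^{-4}\|z-z'\|^2 .$$

Least squares has the form $F(T_y)$ with $F$ regular. So does logistic regression with any ridge weight in $[1/n,n]$ (Appendix A).

**Definition 2 (Rounded release).** For an integer $b\ge0$, the mechanism $\mathcal M_{F,b}$ outputs $2^{-b}\lfloor 2^bF(T_y)\rfloor$, with the floor taken coordinatewise.

**Assumption 1.** Throughout, $\eta\in(0,1)$, $\varepsilon_0\in(0,1]$, $\delta\in(0,1/4]$ and $d\ge2$. The rows of $X$ are i.i.d. $\mathcal N(0,\Sigma)$ with $n^{-1}I\preceq\Sigma\preceq nI$. Finally, $n\ge C_\eta\, d\ln^2(n/\delta)$ for a sufficiently large $C_\eta$.

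The letter $C$ denotes absolute constants, and $c$ denotes positive constants depending only on $\eta$. Both may change from line to line.

### 1.2 Our Contribution

Table 1 compares our results with earlier guarantees.

**Table 1: Central privacy obtained from $\varepsilon_0$-randomized response.**

| Published object | Central $\varepsilon$ | Ref |
|---|---|---|
| Any function of the reports | $\le\varepsilon_0$ | post-processing |
| Unweighted sum of the reports | $O(\varepsilon_0\sqrt{\ln(1/\delta)/n})$ | [2, 7] |
| Model with $b\ge(1+\eta)b^*$ | $\ge\varepsilon_0-O(\delta+e^{-cn})$ | **Thm 3** |
| Model with $b\le(1-\eta)b^*$ | $O(\varepsilon_0\sqrt{(d+\ln n)\ln(1/\delta)/n})$ | **Thm 4** |
| Model with $b\ge7\log_2n$, small $\delta$ | $\Omega(\varepsilon_0\sqrt{d/n})$ | **Thm 5** |

#### 1.2.1 On the Precision Threshold

With too many digits, hiding the reports achieves nothing. The proof is in Appendix D.

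**Theorem 3 (No amplification above the threshold).** *Fix $b\ge(1+\eta)b^*$. With probability at least $1-1/n$ over $X$, the following holds for every regular $F$, every $y$ and every $i$. Given the output of $\mathcal M_{F,b}$ and the labels $(y_j)_{j\ne i}$, an observer can recover $\tilde y$ with probability at least $1-e^{-cn}$. Hence $\mathcal M_{F,b}$ is $(\varepsilon,\delta)$-label DP only if $\varepsilon\ge\varepsilon_0-O(\delta+e^{-cn})$.*

Our main result is that slightly fewer digits restore the guarantee that Gaussian label noise would give, up to constants. The proof is in Appendix E.

**Theorem 4 (Amplification below the threshold).** *Fix $b\le(1-\eta)b^*$. With probability at least $1-1/n$ over $X$, for every regular $F$ the mechanism $\mathcal M_{F,b}$ is $(\varepsilon,\delta)$-label DP with*
$$\varepsilon=C_1\,\varepsilon_0\sqrt{\frac{(d+\ln n)\ln(1/\delta)}{n}},$$
*where $C_1$ is an absolute constant. This remains true if $F(T_y)$ is computed before rounding with $\ell_\infty$ error at most $2^{-b}(\delta/n)^{20}$, even if the error depends arbitrarily on $\tilde y$.*

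The labels may be chosen adversarially after seeing $X$. The value of $\varepsilon$ depends neither on $b$ nor on the condition number of $\Sigma$.

#### 1.2.2 On Central Rates with a Deterministic Server

The amplification factor is tight up to logarithms, and it is large enough to give central accuracy. Both proofs are in Appendix F.

**Theorem 5 (Optimality of the factor).** *Let $b\ge7\log_2n$ and $\delta\le\varepsilon_0/(100n)$. With probability at least $1-1/n$ over $X$, for every regular $F$, the mechanism $\mathcal M_{F,b}$ is $(\varepsilon,\delta)$-label DP only if $\varepsilon=\Omega(\varepsilon_0\sqrt{d/n})$.*

**Theorem 6 (Central rates from one bit per user).** *Let $\varepsilon>0$ and $\log_2n\le b\le n/(2d)$, and put*
$$\mathcal R=\frac dn+\frac{d(d+\ln n)\ln(1/\delta)}{n^2\varepsilon^2}.$$
*For each task below, there is a protocol in which every user sends one $1$-locally private bit and the server deterministically computes $\hat\theta$ from a $b$-bit fit. With probability at least $1-1/n$ over $X$, the output is $(\varepsilon,\delta)$-label DP.*

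1. *(Regression.) For such $X$ and all labels $y\in[-1,1]^n$, we have $\mathbb E\|\hat\theta-(X^\top X)^{-1}X^\top y\|_\Sigma^2=O(\mathcal R)$, where $\|v\|_\Sigma^2=v^\top\Sigma v$.*
2. *(Classification.) If $\Sigma=I$ and $y_j=\operatorname{sign}\langle\theta^*,x_j\rangle$, the halfspace $\hat\theta$ has expected error $O(\sqrt{\mathcal R})$.*

The second term of $\mathcal R$ is at most the order of the matrix mechanism's privacy penalty [21, Theorem 53], although no party ever collects the true labels. Part 2 covers the data model of the classification experiments in [21].

### 1.3 Technical overview

**Decoding (Theorem 3).** There are about $2^{nH(q)}$ likely report vectors and about $2^{bd}$ outputs. When outputs are more plentiful, collisions are rare.

**Coarse scales (Theorem 4).** First suppose the server adds an inverse-polynomial amount of Gaussian noise to $T_y$. A constant fraction of users report a fair coin, and we split them into blocks of size $m=\tilde O(d)$. The entropy of a block sum grows by only $O(d/m)$ per user. Hence its law barely changes under a shift by $2x_i$, and with constant probability it contains a uniform variable along that direction. The sum of these uniform variables hides user $i$. No multivariate central limit theorem is needed, which allows $n$ to be nearly linear in $d$.

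**Fine scales (Theorem 4).** To remove the added noise, we show that $T_y$ has no structure at any scale between one and the rounding grid. This must hold for all $2^n$ label vectors. A union bound is avoided because the difference of two independent report vectors has a law that does not depend on $y$. We split the users into groups. At each high frequency, one group makes the Fourier transform small, while the others supply enough entropy for an $L^2$ bound.

## 2 Conclusion and Limitations

A linear model fitted to randomized labels is centrally private at the Gaussian rate until its description is about as long as the entropy of the flips. Beyond that length, the amplification disappears.

The guarantee holds with high probability over Gaussian features, and some such assumption is necessary. If the first feature equals $1$ for user $i$ and $2$ for everyone else, then the first coordinate of $T_y$ modulo $4$ reveals $\tilde y_i$. Our constants are large, so the theorems do not certify any particular floating-point implementation. The attack in Theorem 3 takes exponential time, and we do not determine the threshold for efficient observers.

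## A Preliminaries

Write $\ell=\ln(n/\delta)$ and $R=\sqrt d+3\sqrt{\ln n}$. The vectors $G,G'$ are independent standard Gaussians in $\mathbb R^d$, and $\varphi_\tau$ is the density of $\tau G$. Since $\varepsilon_0\le1$, we have $q>1/4$, $H(q)>0.8$ and $0.46\,\varepsilon_0\le\beta\le\varepsilon_0/2$.

**The design.** Let $Z=X\Sigma^{-1/2}$, with rows $z_j$. By standard Gaussian concentration [19], with probability $1-O(n^{-3})$,
$$\tfrac n2I\preceq Z^\top Z\preceq2nI,\qquad \max_j\|z_j\|\le R\le n.\tag{1}$$

On this event $\frac12I\preceq X^\top X\preceq2n^2I$, so least squares, $F(z)=(X^\top X)^{-1}z$, is regular. The logistic objective with ridge weight $\lambda$ equals $\psi(\theta)-\frac12\langle\theta,T_y\rangle$, where
$$\psi(\theta)=\sum_j\ln\big(2\cosh(\langle x_j,\theta\rangle/2)\big)+\tfrac\lambda2\|\theta\|^2 .$$
For $\lambda\in[1/n,n]$, the Hessian of $2\psi$ has eigenvalues in $[2/n,\,n^2+2n]$. So $F=(2\nabla\psi)^{-1}$ is regular too.

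**Whitening.** In proving Theorems 3–5 we replace $X$ by $Z$ and $F$ by $F\circ\Sigma^{1/2}$, so that $x_j\sim\mathcal N(0,I)$. With $A=n^5$, the new map has two properties.

- **(F1)** $A^{-1}\|z-z'\|\le\|F(z)-F(z')\|\le A\|z-z'\|$.
- **(F2)** For each $l$, the coordinate $F_l$ increases with slope at least $1/A$ along the unit vector proportional to $\Sigma^{-1/2}e_l$.

**Fourier analysis.** We use the convention $\hat h(t)=\int h(z)e^{\mathrm i\langle t,z\rangle}dz$.

**Lemma 7 (Bernstein's inequality [17]).** *If $h\in L^1(\mathbb R^d)$ and $\hat h$ vanishes outside $[-\sigma,\sigma]^d$, then $\|\partial_lh\|_1\le\sigma\|h\|_1$ for every $l$.*

## B Auxiliary Results

The first lemma shows that a short sum of randomly signed features is almost shift invariant.

**Lemma 8.** *Let $\tau\in(0,1]$, and let $m$ be a positive even integer with $m\ge8d\ln(m/\tau^2)$. Given i.i.d. $x_1,\dots,x_m\sim\mathcal N(0,I)$, let $\mu_X$ be the law of $\sum_{j\le m}r_jx_j+\tau G$, where the $r_j$ are independent fair signs. Then for all $v\in\mathbb R^d$,*
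$$f(v):=\mathbb E_X\,\mathrm{TV}\big(\mu_X,\mu_X(\cdot-v)\big)\le\frac{16(\|v\|+2\sqrt d)}{\sqrt m}.$$

*Proof.* Let $S_k=\sum_{j\le k}r_jx_j+\tau G$, and let $h_k$ be its differential entropy given $X$, in nats. Unconditionally $S_m$ is Gaussian, so $h_m\le\frac d2\ln(4\pi em)$.

Let $p_X$ be the density of $S_{m/2}$ given $X$. Jensen's inequality gives $h_{m/2}\ge-\ln\mathbb E\int p_X^2$. Two independent sign vectors differ in $D\sim\mathrm{Bin}(m/2,1/2)$ places, and $\Pr[D<m/8]\le e^{-m/16}$. Therefore
$$\mathbb E\!\int p_X^2=\mathbb E\big(2\pi(4D+2\tau^2)\big)^{-d/2}\le(\pi m)^{-d/2}+e^{-m/16}(4\pi\tau^2)^{-d/2}\le2(\pi m)^{-d/2}.$$
It follows that $h_m-h_{m/2}\le2d$.

By exchangeability, $h_k-h_{k-1}=I(r_k;S_k\mid X)=I(r_1;S_k\mid X)$. By data processing this is non-increasing in $k$, so $I(r_m;S_m\mid X)\le4d/m$. Pinsker's inequality then gives
$$\mathbb E_X\,\mathrm{TV}(S_{m-1}+x_m,\;S_{m-1}-x_m)\le\sqrt{8d/m},$$
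where the laws are conditional on $X$. Adding an independent summand cannot increase total variation, so $\mathbb Ef(2G)\le\sqrt{8d/m}$.

The function $f$ is subadditive, and it is radial by rotation invariance. The Paley–Zygmund inequality gives $\Pr[\|2G\|\ge\sqrt d]\ge3/16$. So $f\le16\sqrt{d/m}$ on some sphere of radius $\rho\ge\sqrt d$. Since $d\ge2$, every $v$ is a sum of at most $\|v\|/\rho+2$ points of this sphere. ∎

An almost shift invariant law contains a uniform component.

**Lemma 9.** *Let $\mu$ be a density with $\mathrm{TV}(\mu,\mu(\cdot-v))\le1/(2M)$ for an integer $M\ge2$. Then $\mu$ is an equal mixture of two laws, one of which is the law of $Y+Uv$, where $U$ is uniform on $\{0,\dots,M-1\}$ and independent of $Y$.*

*Proof.* Put $g(z)=\min_{0\le a<M}\mu(z+av)$. Then
$$\mu(z)-g(z)\le\sum_{a=0}^{M-2}\big(\mu(z+av)-\mu(z+(a+1)v)\big)_+ ,$$
so $\int g\ge1/2$. Also $\frac1M\sum_{a=0}^{M-1}g(z-av)\le\mu(z)$. Take $Y$ with density $g/\int g$. ∎

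Sums of such components hide a unit shift.

**Lemma 10.** *Let $S$ be a sum of $N$ independent uniform variables on $\{0,\dots,M-1\}$, with $M\ge2$. Let $L=\ln(1/\delta')\ge1$ and $N\ge J:=\lceil2048L\rceil$. Then $S\approx_{\varepsilon',\delta'}S+1$ with $\varepsilon'\le C\sqrt{L/N}/M$.*

*Proof.* The mass function $p$ of $S$ is symmetric and log-concave. Put $t=\lceil M\sqrt{NL}\rceil$, $k_0=\lceil\mathbb ES\rceil+t$ and $\varepsilon'=3J/t$. Hoeffding's inequality gives $\Pr[S\ge k_0]\le\delta'$. By symmetry, it suffices to show that $p(k)\le e^{\varepsilon'}p(k+1)$ for all $k<k_0$.

Suppose this fails. Log-concavity then gives $p(k+1)\le e^{-\varepsilon'}p(k)$ for all $k\ge k_0$, so $\Pr[S\ge k_0+t]\le e^{-3J}$.

Now split the summands into $J$ groups, each of size at least $N/(2J)$. Each centered group sum is symmetric, has kurtosis at most $3$, and has standard deviation at least $\frac M4\sqrt{N/(2J)}$. By Paley–Zygmund, it is at least half its standard deviation with probability at least $3/32$. If this happens in every group, then $S\ge\mathbb ES+4M\sqrt{NL}\ge k_0+t$. Since $(3/32)^J>e^{-3J}$, we have a contradiction. ∎

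## C Related Works

**Central privacy from local noise.** The closest work in aim is by Fukuchi, Tran and Sakuma [10]. They obtain local and central guarantees together for quadratic losses, using continuous Gaussian noise. Amplification by shuffling [2, 7] covers symmetric functions of the reports. It does not cover $T_y$, in which each report has its own public weight. Binomial mechanisms [1, 6] use discrete noise, but randomize each coordinate separately on a common lattice. In our setting one bit multiplies an entire real vector. Mironov [16] showed that low-order bits can break implementations of continuous mechanisms. Here it is the exact mechanism that leaks.

**Subset sums.** The transition of random subset sums from nearly injective to nearly uniform is classical [13]. Related transitions occur in number partitioning and vector balancing [4, 18], and lattice reduction decodes efficiently at much higher precision [11, 14]. Theorem 3 is a counting argument of this familiar kind. Theorem 4 needs more: a multiplicative comparison of two shifted, non-uniform laws that holds for all $y$ at once.

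**Borrowed techniques.** Conditioning on the users who report a fair coin is the privacy blanket of [2]. Bounding shifts by entropy increments comes from the theory of random walks; see [3]. Lemma 9 is a variant of Mineka's coupling [15]. Pairing a collision bound with small Fourier coefficients follows small-bias masking [8].

**Remark 11 (Subsampling).** Algorithm 1 of [21] keeps each record with probability $\gamma=\Theta(\varepsilon)$, applies $1$-randomized response, and minimizes the empirical error. Its privacy proof invokes amplification by subsampling. That theorem requires the subroutine to hide the presence of a whole record, which randomized response on labels does not do.

The algorithm can in fact fail to amplify. Let $h_a(x)=+1$ exactly when $x=a$, for $a=1,2,\dots$. Place record $1$ at $x=a$ and all other records at $x=0$. When record $1$ is dropped, the output law does not depend on $a$, so we can choose $a$ to make $h_a$ arbitrarily unlikely. When it is kept, the output is $h_a$ exactly when $\tilde y_1=+1$. The probabilities of $h_a$ under the two values of $y_1$ therefore have a ratio arbitrarily close to $e$, for every $\gamma$ and every tie-breaking rule.

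## D Hardness of Amplification at High Precision (Proof of Theorem 3)

Let $\xi'$ be an independent copy of $\xi$. The variables $\xi_j-\xi'_j$ are independent and symmetric, so
$$\text{the law of }\big(y_j(\xi_j-\xi'_j)\big)_{j\le n}\text{ does not depend on }y.\tag{2}$$

The observer forms the list $\mathcal L$ of all $w\in\{\pm1\}^n$ with
$$\Pr[\tilde y_j=w_j\text{ for all }j\ne i]\ge2^{-(1+\eta/2)nH(q)}.$$
This does not require $y_i$. The observer returns any $w\in\mathcal L$ that is consistent with the output. By Hoeffding's inequality, $\tilde y\in\mathcal L$ except with probability $e^{-cn}$.

If $w$ and $\tilde y$ give the same output, then (F1) implies $\|X^\top(w-\tilde y)\|\le r:=A\sqrt d\,2^{-b}$. Each $w\in\mathcal L$ has probability at least $\frac14\,2^{-(1+\eta/2)nH(q)}$ of being the report vector. So by (2), the probability that some $w\in\mathcal L\setminus\{\tilde y\}$ is consistent is at most
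$$\Gamma(X)=4\cdot2^{(1+\eta/2)nH(q)}\Pr_{\xi,\xi'}\big[\xi\ne\xi',\ \|X^\top(\xi-\xi')\|\le r\big].$$
This bound does not involve $y$, $i$ or $F$.

For fixed $\xi\ne\xi'$, the vector $X^\top(\xi-\xi')$ is Gaussian with density at most $1$. Hence
$$\mathbb E\,\Gamma\le4\cdot2^{(1+\eta/2)nH(q)}(2r)^d\le2^{-\eta nH(q)/2+Cd\ln n}.$$
By Markov's inequality, $\Gamma(X)\le e^{-cn}$ except with probability $e^{-cn}$. This proves the recovery claim.

Finally, apply the privacy inequality to the event that the recovered $i$-th report is $+1$. It gives
$$1-q-e^{-cn}\le e^\varepsilon(q+e^{-cn})+\delta .$$
Since $(1-q)/q=e^{\varepsilon_0}$, the bound on $\varepsilon$ follows. ∎

## E Amplification at Low Precision

### E.1 Coarse Scales

We first allow the server to add Gaussian noise of the small scale $\tau_1=\delta/(100d)$.

**Proposition 12.** *With probability $1-O(n^{-3})$ over $X$, the mechanism $y\mapsto T_y+\tau_1G'$ is $(\varepsilon,\delta/4)$-label DP, with $\varepsilon$ as in Theorem 4.*

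*Proof.* We may generate the reports as follows. Each user is *idle* with probability $2q>1/2$ and then reports a fair sign. Otherwise the user reports the true label. The set of idle users is independent of $X$ and $y$.

Fix $i$ with $\|x_i\|\le R$. Put $v=2x_i$ and $W=\sum_{j\ne i}\tilde y_jx_j+\tau_1G'$. For a large absolute constant $C_0$, set
$$m=2\lceil C_0d\ell\rceil,\qquad K=\Big\lfloor\frac n{4m}\Big\rfloor,\qquad M=\Big\lfloor\frac{\sqrt m}{256R}\Big\rfloor,\qquad N=\Big\lceil\frac K{16}\Big\rceil .$$
Since $R^2\le20d\ell$, we have $M\ge2$. By Assumption 1, $K/\ell$ exceeds any desired constant.

Except with probability $e^{-cn}$, at least $n/4$ users other than $i$ are idle. Divide the first $Km$ of them into $K$ blocks of size $m$. Write $\tau_1G'$ as a sum of $K$ independent Gaussians of scale $\tau=\tau_1/\sqrt K$, and add one to each block sum. Since $\ln(m/\tau^2)\le5\ell$, Lemma 8 applies and gives $f(v)\le64R/\sqrt m$.

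Call a block *good* if the law of its sum, given $X$, moves by at most $128R/\sqrt m\le1/(2M)$ in total variation under a shift by $v$. Condition on $x_i$ and the idle set. The blocks are then good independently, each with probability at least $1/2$. So at least $K/4$ are good, except with probability $e^{-K/8}$.

By Lemma 9, the sum of a good block can be sampled by tossing a fair coin and, on heads, returning $Y+Uv$. At least $N$ good blocks show heads, except with probability $e^{-K/32}$.

None of these three failure events involves $y$, and their total probability is at most $\delta/(8n^4)$. Apply Markov's inequality, a union bound over $i$, and (1). With probability $1-O(n^{-3})$ over $X$, the failure probability given $X$ is at most $\delta/8$ for every $i$.

Fix such an $X$. When no failure occurs, condition on everything except $N$ of the uniform variables. Then $W=w+Sv$ for a fixed $w$, with $S$ as in Lemma 10. Taking $\delta'=\delta/8$ there, we obtain for every $y$ that
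$$W+x_i\approx_{\varepsilon',\delta/4}W-x_i,\qquad \varepsilon'\le\frac{C\sqrt{\ln(1/\delta)}}{M\sqrt N}\le CR\sqrt{\frac{\ln(1/\delta)}n}\le1 .$$

It remains to use user $i$'s own flip. Let $Q_\pm$ be the law of $W\pm x_i$. The output law for $y_i=\pm1$ is $P_\pm=(1-q)Q_\pm+qQ_\mp$. Since $Q_-\le2P_-$, every event $E$ satisfies
$$P_+(E)-P_-(E)=\beta\big(Q_+(E)-Q_-(E)\big)\le2\beta(e^{\varepsilon'}-1)P_-(E)+\delta/4\le2\varepsilon_0\varepsilon'P_-(E)+\delta/4 .$$
The reverse inequality is symmetric. ∎

### E.2 Fine Scales

Next we show that even exponentially small noise leaves a law that is smooth at scale one.

**Proposition 13.** *Let $\tau_0\in(0,1]$ satisfy $d\log_2(1/\tau_0)\le(1-\eta/2)nH(q)$. With probability $1-O(n^{-3})$ over $X$, for all $y\in\{\pm1\}^n$ and $u\in\mathbb R^d$,*
$$\mathrm{TV}(T_y+\tau_0G,\;T_y+\tau_0G+u)\le3\|u\|_1+e^{-cn}.$$

*Proof.* Split the users into $J=\lceil8/\eta\rceil$ groups $I_1,\dots,I_J$ of nearly equal size. Call a flip pattern on $I_a$ *typical* if its probability is at most $2^{-(1-\eta/8)|I_a|H(q)}$. By Hoeffding's inequality, each group is typical except with probability $e^{-cn}$.

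Let $\nu_a$ be the sub-probability law of $\sum_{j\in I_a}\tilde y_jx_j$ restricted to typical patterns. Put $g=\nu_1*\cdots*\nu_J*\varphi_{\tau_0}$, and let $g_a$ be the same convolution with $\nu_a$ omitted. The density of $T_y+\tau_0G$ is within $e^{-cn}$ of $g$ in $L^1$.

**Step 1: an $L^2$ bound.** Let $\xi,\xi'$ be independent flip patterns outside $I_a$. Then
$$\|g_a\|_2^2=\mathbb E\Big[\mathbf 1\{\xi,\xi'\text{ typical in each group}\}\;\varphi_{\sqrt2\tau_0}\Big(\sum_{j\notin I_a}y_j(\xi_j-\xi_j')x_j\Big)\Big].$$
Since $|I_a|\le\eta n/4$, the pairs with $\xi=\xi'$ contribute at most
$$2^{-(1-\eta/8)(n-|I_a|)H(q)}\,\tau_0^{-d}\le1 .$$
For the pairs with $\xi\ne\xi'$, drop the typicality requirement. By (2), the resulting bound does not depend on $y$. Its mean over $X$ is at most $(8\pi)^{-d/2}\le1$. By Markov's inequality, with probability at least $1-n^{-3}$,
$$\sum_a\|g_a\|_2^2\le2Jn^3\qquad\text{for all }y.\tag{3}$$

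**Step 2: some group damps each frequency.** Put $a_0=1/2000$ and $\mathcal S=\{t:1\le\|t\|\le n/\tau_0\}$. For fixed $t\in\mathcal S$, the variable $\langle x_j,t\rangle$ modulo $\pi$ has density at most $1/\pi+1/\sqrt{2\pi}<1$. Hence
$$\Pr\big[|\sin\langle x_j,t\rangle|\le2a_0\big]\le2\pi a_0 .$$
This event occurs for at least half of the rows with probability at most $2^n(2\pi a_0)^{n/2}\le8^{-n}$.

The set $\mathcal S$ contains an $(a_0/n)$-net of size at most $\tau_0^{-d}(3n^2/a_0)^d\le4^n$. Take a union bound over the net and use $\|x_j\|\le n$ from (1). With probability $1-O(n^{-3})$, every $t\in\mathcal S$ has at least $n/2$ rows with $|\sin\langle x_j,t\rangle|\ge a_0$.

Some group $I_a$ contains at least $n/(2J)$ of these rows. For either value of $y_j$,
$$|\mathbb Ee^{\mathrm is\tilde y_j}|^2=1-4q(1-q)\sin^2s\le1-\tfrac34\sin^2s .$$
Removing atypical patterns changes a Fourier transform by at most $e^{-cn}$. Therefore
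$$\min_a|\hat\nu_a(t)|\le e^{-cn}\qquad\text{for all }t\in\mathcal S\text{ and all }y.\tag{4}$$

On $\mathcal S$, combine $\hat g=\hat\nu_a\hat g_a$ with (3), (4) and Plancherel's identity. For $\|t\|>n/\tau_0$, use $|\hat g(t)|^2\le e^{-n^2/2}e^{-\tau_0^2\|t\|^2/2}$. Together these give
$$(2\pi)^{-d}\int_{\|t\|\ge1}|\hat g|^2\le2Jn^3e^{-cn}+e^{-n^2/2}\tau_0^{-d}\le e^{-cn}.\tag{5}$$

**Step 3: from $L^2$ to $L^1$.** Define
$$k(s)=\frac{\sin2s}{\pi s}\Big(\frac{\sin(s/n)}{s/n}\Big)^n,\qquad\mathcal K(z)=\prod_{l=1}^dk(z_l),\qquad h=g*\mathcal K .$$
We have $\hat k(t)=\Pr[|t+V|\le2]$, where $V$ is a sum of $n$ independent uniform variables on $[-1/n,1/n]$. So $\hat{\mathcal K}$ takes values in $[0,1]$, equals $1$ on the unit ball, and vanishes outside $[-3,3]^d$. By (5), $\|g-h\|_2\le e^{-cn}$.

Direct integration gives $\|k\|_1\le2n$ and $\int_{|s|>n^2}|k|\le n^{-n}$. Also $\|T_y\|_\infty\le n^2$ by (1). So outside the cube $[-3n^2,3n^2]^d$, each of $g$ and $|h|$ has mass at most
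$$d(2n)^d\big(n^{-n}+2e^{-n^4/2}\big)\le e^{-n}.$$
Inside the cube we apply Cauchy–Schwarz. Since $d\ln n$ is small compared with $n$,
$$\|g-h\|_1\le(6n^2)^{d/2}\|g-h\|_2+2e^{-n}\le e^{-cn}.$$

In particular $\|h\|_1\le2$, so Lemma 7 gives $\|h-h(\cdot-u)\|_1\le6\|u\|_1$. The density of $T_y+\tau_0G$ is within $e^{-cn}$ of $h$ in $L^1$, and the proposition follows. ∎

### E.3 Rounding (Proof of Theorem 4)

Set $\tau_0=2^{-b}(\delta/n)^{20}$. Then
$$d\log_2(1/\tau_0)\le bd+29d\ell\le(1-\eta/2)nH(q).$$
So Propositions 12 and 13 both hold with probability at least $1-1/n$. Fix such an $X$, a regular $F$ and any $y$. Write
$$V_0=T_y+\tau_0G,\qquad V_1=V_0+\tau_1G',\qquad\Psi(z)=2^{-b}\lfloor2^bF(z)\rfloor .$$
Averaging Proposition 13 over $u=\tau_1G'$ gives
$$\mathrm{TV}(V_0,V_1)\le3d\tau_1+e^{-cn}\le\delta/25.\tag{6}$$

We now show that rounding rarely notices $\tau_0G$. Put $r=n\tau_0$. Let $\mathcal B_l$ be the set of $z$ for which $F_l(z)$ is within $2Ar$ of $2^{-b}\mathbb Z$, and let $\mathcal B=\bigcup_l\mathcal B_l$.

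Consider a line in the direction given by (F2). Along it, $F_l$ has slope between $1/A$ and $A$. The points where $F_l\in2^{-b}\mathbb Z$ are thus at least $2^{-b}/A$ apart, and each point of $\mathcal B_l$ on the line is within $2A^2r$ of one of them. A one-dimensional Gaussian density of scale $\tau_1$ sums to at most $1/\tau_1+A2^b$ over points with this spacing. Conditioning on everything except the component of $G'$ along the line, and summing over $l$, we get
$$\Pr[V_1\in\mathcal B]\le4dA^2r\Big(\frac1{\tau_1}+A2^b\Big)\le800\,d^2\delta^{19}n^{-4}\le\delta/20 .$$

By (6), except with probability $\delta/20+\delta/25+e^{-n}$, we have both $V_0\notin\mathcal B$ and $\|G\|\le n$. In that case $F(T_y)$ is within $Ar$ of $F(V_0)$. Since $\tau_0\le Ar$, every vector within $\tau_0$ of $F(T_y)$ in $\ell_\infty$ rounds to $\Psi(V_0)$. This covers the permitted computation error.

Using (6) once more, the published model is within $\delta/7$ of $\Psi(V_1)$ in total variation. Now $\Psi(V_1)$ is a post-processing of $T_y+\tau_1G'$, so it is $(\varepsilon,\delta/4)$-label DP by Proposition 12. Assumption 1 gives $\varepsilon\le1$. The published model is therefore label DP with parameters $\varepsilon$ and $\delta/4+(1+e)\delta/7\le\delta$. ∎

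## F Central Rates: Lower and Upper Bound

### F.1 Proof of Theorem 5

Work on the event (1), and choose $i$ with $\|x_i\|^2\ge d/2$. Put $u=x_i/\|x_i\|$ and fix the other labels. By (F1), the output determines a vector $\hat T$ with $\|\hat T-T_y\|\le A\sqrt d\,2^{-b}\le1/n$. Define
$$Y=\Big\langle u,\ \hat T-\beta\sum_{j\ne i}y_jx_j\Big\rangle ,$$
and write $\mathbb E_\pm$ for expectation when $y_i=\pm1$.

Since $\|Xu\|^2\le2n$, we have $\mathbb E_\pm|Y|\le2\sqrt n$ and $|Y|\le3n$. Conditioning on $\tilde y_i$ gives
$$\mathbb E_+Y-\mathbb E_-Y\ge\beta\,(2\|x_i\|-2/n)\ge\tfrac12\varepsilon_0\sqrt d .$$
Applying privacy to the positive and negative parts of $Y$ bounds the same difference by $4\sqrt n(e^\varepsilon-1)+6n\delta$. Since $6n\delta\le0.06\,\varepsilon_0$, we conclude that $e^\varepsilon-1\ge0.1\,\varepsilon_0\sqrt{d/n}$. ∎

### F.2 Proof of Theorem 6

Set
$$\varepsilon_0=\min\Big\{1,\ \frac{\varepsilon}{C_1}\sqrt{\frac n{(d+\ln n)\ln(1/\delta)}}\Big\},$$
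so that $d/(n\beta^2)=O(\mathcal R)$. Since $b\le n/(2d)\le\frac34b^*$, Theorem 4 applies with $\eta=1/4$.

**Regression.** Each user draws a sign with mean $y_j$ and applies randomized response to it. The server publishes $\hat\theta=\beta^{-1}\mathcal M_{F,b}$ with $F(z)=(X^\top X)^{-1}z$. Two neighboring label vectors can be coupled so that their signs differ in at most one place. Privacy therefore follows from Theorem 4.

The reports are independent, with mean $\beta y_j$ and variance at most $1$. Before rounding, the estimate is thus unbiased for the least squares solution. By (1), its mean squared $\Sigma$-error is at most
$$\beta^{-2}\operatorname{tr}\big(\Sigma(X^\top X)^{-1}\big)\le\frac{2d}{n\beta^2}.$$
The rounding error has squared $\Sigma$-norm at most $\beta^{-2}nd\,4^{-b}\le d/(n\beta^2)$. The total is $O(\mathcal R)$.

**Classification.** Take $\|\theta^*\|=1$ and publish $\hat\theta=\mathcal M_{F,b}$ with $F(z)=z/n$. The vectors $\tilde y_jx_j$ are i.i.d. with mean $a\theta^*$, where $a=\beta\sqrt{2/\pi}$, and with mean squared norm $d$. Including rounding, $\mathbb E\|\hat\theta-a\theta^*\|\le2\sqrt{d/n}$.

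The classification error is the angle between $\hat\theta$ and $\theta^*$ divided by $\pi$. This is at most $\|\hat\theta-a\theta^*\|/a$, so its expectation is $O(\sqrt{\mathcal R})$. ∎
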